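# Adversarially Robust Gaussian Classification Is NP-Hard for Nearly Equal Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

When two Gaussian classes share a covariance matrix, a near-optimal adversarially robust classifier can be learned by solving one convex program (Dan, Wei and Ravikumar, 2020). We determine how far the two covariances can differ before efficient robust classification becomes impossible. Let $r$ be the adversarial signal-to-noise ratio and $E$ the relative difference of the covariances. If $\|E\|_{op}$ and $\|E\|_F/r$ are small, the same linear classifier retains nearly the optimal error exponent.

Our main result is a lower bound at the same scale. For every $\tau>0$, on $d$-dimensional models with $\|E\|_{op}\le\tau$ and $\|E\|_F=O_\tau(r)$, no polynomial-time algorithm attains $\ell_\infty$-robust error $\frac12-\frac2d$ unless $\mathsf{NP}=\mathsf{RP}$. This holds even though the optimal robust error is $e^{-\Omega(d)}$, the algorithm is given the parameters, and it may output any circuit. We also construct, unconditionally, two Gaussians for which every robust polynomial classifier has degree $\Omega(\sqrt{d/\log d})$.

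## 1 Introduction

Accurate classifiers can often be defeated by small perturbations of their inputs. One proposed explanation is computational: robust classifiers exist, but efficient algorithms cannot find them (Bubeck et al., 2018a,b). The known examples of this phenomenon use specially designed distributions, such as outputs of pseudorandom generators or words of error-correcting codes. Degwekar et al. (2019) asked whether such tasks are likely to arise naturally, and suggested that for natural tasks a robust classifier may be easy to find whenever it exists.

The conditional Gaussian model of Schmidt et al. (2018) supports this optimism. Its optimal robust classifier is linear (Bhagoji et al., 2019). Dan et al. (2020) introduced the adversarial signal-to-noise ratio (AdvSNR) $r$ and gave an efficient plug-in estimator with excess risk $O_P(e^{-r^2/8}\,r\,d/n)$. They allow any norm and any covariance matrix, provided that both classes have the same one.

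In this paper we ask how far that last assumption can be relaxed. Without an adversary it has no computational significance, since the Bayes classifier merely changes from an explicit linear function to an explicit quadratic one. With an $\ell_\infty$ adversary, we show that an arbitrarily small relative difference between the covariances makes it NP-hard to do noticeably better than a constant classifier.

### 1.1 Our contributions

Let $E$ denote the relative difference of the two covariance matrices (Definition 2.3).

- We show that the linear classifier of Dan et al., computed from the pooled covariance, has robust error $e^{-(1/8+o(1))r^2}$ as $r\to\infty$, provided that $\|E\|_{op}=o(1)$ and $\|E\|_F=o(r)$ (Theorem 3.1).
- We prove that the scale $\|E\|_F\asymp r$ is the limit for all efficient methods. When $\|E\|_{op}\le\tau$ and $\|E\|_F\le C\tau^{-2}r$, it is NP-hard to attain robust error $\frac12-\frac2d$, even if exponentially small error is possible against a larger budget. Hardness also holds when $\|E\|_{op}\le d^{-1/12}$ (Theorem 4.1).
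- We derive this from an embedding theorem. For any two disjoint sets defined by nondeterministic circuits, there are two Gaussians whose robust classifiers all separate those sets (Theorem 4.2).
- We give two Gaussians whose robust polynomial classifiers need degree $\Omega(\sqrt{d/\log d})$. Under a standard worst-case assumption, we give two Gaussians that have a robust classifier but no small robust circuit (Proposition 5.1).

### 1.2 Other related works

Bhagoji et al. (2019) and Pydi and Jog (2020) express the optimal robust risk as an optimal transport cost, and the latter solve the case of two univariate Gaussians. Dobriban et al. (2020) treat unequal class proportions. For Gaussian classes with different covariances, Emmanouilidis et al. (2026) give sufficient conditions for $\ell_2$-robustness and a certificate for the quadratic discriminant. Lange et al. (2026) learn $\ell_2$-robust classifiers agnostically when the unlabeled data are standard Gaussian.

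Taşkesen et al. (2022) prove that computing certain transport costs to high accuracy is #P-hard. Our lower bound concerns Gaussian marginals and the coarsest possible accuracy. We discuss earlier hardness results for robust learning after stating ours.

### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm, $B_2^N$ for its unit ball in $\mathbb R^N$, and $\|x\|_S=\sqrt{x^TSx}$. The operator and Frobenius norms are $\|\cdot\|_{op}$ and $\|\cdot\|_F$. The all-ones vector is $\mathbf 1$, the standard Gaussian tail function is $\bar\Phi$, and $\operatorname{sgn}(0)=1$. The letters $c,C$ denote positive universal constants whose values may change, and $C_\tau$ may depend on $\tau$. In subscripts we abbreviate the labels $\pm1$ to $\pm$.

## 2 Preliminaries

**Conditional Gaussian Model.** The label $y$ is uniform on $\{\pm1\}$, and given $y$ the input $x\in\mathbb R^d$ has law
$$P_y=\mathcal N(y\mu,\Sigma_y),\qquad \Sigma_+,\Sigma_-\succ0 .$$
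We call $(\mu,\Sigma_+,\Sigma_-)$ a *model*.

**Adversarially Robust Classification.** For a Borel classifier $f:\mathbb R^d\to\{\pm1\}$ and a budget $\varepsilon$, define
$$R^\varepsilon_y(f)=P_y\{x:\ f(x+v)\ne y\text{ for some }\|v\|\le\varepsilon\},$$
$$R^\varepsilon(f)=\tfrac12R^\varepsilon_+(f)+\tfrac12R^\varepsilon_-(f),\qquad R_*^\varepsilon=\inf_fR^\varepsilon(f).$$
The norm is arbitrary in Theorems 2.1 and 3.1 and is $\ell_\infty$ everywhere else. Our lower bounds use $\varepsilon=1$, and any other positive budget follows by scaling.

**Robust Bayes Optimal Classifier.** We use the following form of the result for equal covariances.

**Theorem 2.1** (Bhagoji et al., 2019; Dan et al., 2020). *Suppose that $\Sigma_+=\Sigma_-=\Sigma$. Let*
$$z_0=\operatorname*{argmin}_{\|z\|\le\varepsilon}\|\mu-z\|^2_{\Sigma^{-1}},\qquad f_0(x)=\operatorname{sgn}\big((\mu-z_0)^T\Sigma^{-1}x\big).\tag{1}$$
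*Then $R^\varepsilon(f_0)=R^\varepsilon_*=\bar\Phi(\|\mu-z_0\|_{\Sigma^{-1}})$.*

**AdvSNR and Covariance Mismatch.** Dan et al. define the AdvSNR as $2\|\mu-z_0\|_{\Sigma^{-1}}$. By Theorem 2.1, the next definition extends theirs.

**Definition 2.2.** The *AdvSNR* of a model at budget $\varepsilon$ is the number $r\ge0$ such that $R_*^\varepsilon=\bar\Phi(r/2)$.

**Definition 2.3.** The *pooled covariance* and the *mismatch* of a model are
$$\Sigma=\tfrac12(\Sigma_++\Sigma_-),\qquad E=\tfrac12\,\Sigma^{-1/2}(\Sigma_+-\Sigma_-)\Sigma^{-1/2}.$$

Thus $\|E\|_{op}\le\tau$ means that in every direction, both class variances are within a factor $1\pm\tau$ of their average.

With equal covariances, the adversary can make the two classes look alike by translations, and an average of translations is again a translation. The following example shows that a small mismatch destroys this convexity.

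**Example 2.4.** Let $(a,b)$ be centered and jointly Gaussian, with unit variances and correlation $\tau$. Both $(a-2\tau b,\,b)$ and $(a,\,b-2\tau a)$ have unit variances and correlation $-\tau$. So an adversary can reverse the correlation by moving either coordinate. The average of the two moves, $(a-\tau b,\,b-\tau a)$, has variances $1-\tau^2$, which many independent copies will reveal. We will use the choice between the two moves as a Boolean variable.

**Model of Computation.** A *circuit classifier* is a Boolean circuit whose inputs are finitely many binary digits of the coordinates of $x$. Its size counts its gates and the precision at which it reads $x$. An *efficient algorithm* is a randomized polynomial-time algorithm that receives a model with rational entries and outputs a circuit classifier. Such an algorithm can generate its own training data, so our lower bounds also apply to learning from samples.

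## 3 An Efficient Classifier and Risk Upper Bound

We first describe the range in which the mismatch can be ignored. For a general model, let $f_0$ be the classifier (1) computed from the pooled covariance. This is the population version of Algorithm 1 of Dan et al., whose covariance estimate converges to $\Sigma$.

**Theorem 3.1.** *For any norm and budget, suppose that the AdvSNR is $r>0$, and put $\kappa=\|E\|_{op}+\|E\|_F/r$. Then*
$$R^\varepsilon(f_0)\le (R^\varepsilon_*)^{\,1-16\kappa}.$$

In particular, $R^\varepsilon(f_0)=e^{-(1/8+o(1))r^2}$ when $r\to\infty$ and $\kappa\to0$. The bound allows $\|E\|_F\to\infty$, so the classes need not be close in total variation to their pooled versions.

**Proof Sketch.** We use Hölder's inequality to pass to the model with pooled covariance, apply Theorem 2.1 there, and pass back. The details are in Section 6.1.

## 4 Computational Lower Bounds

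We now show that no efficient algorithm can go substantially further. Throughout, $\tau\in\{\frac12,\frac13,\frac14,\dots\}$.

**Theorem 4.1.** *There are universal constants $c,C>0$ such that the following hold for every fixed $\tau$, unless $\mathsf{NP}=\mathsf{RP}$.*

1. *No efficient algorithm outputs $\hat f$ with $\mathbb E\,R^1(\hat f)\le\frac12-\frac2d$ on all models of sufficiently large dimension $d$ that satisfy*
$$\|E\|_{op}\le\tau,\qquad\|E\|_F\le C\tau^{-2}r,\qquad R_*^{1+c\tau^2}\le e^{-c\tau^{10}d}.\tag{2}$$
*Here $r$ is the AdvSNR at budget $1$.*
2. *The same is true with (2) replaced by $\|E\|_{op}\le d^{-1/12}$ and $R^1_*\le\exp(-d^{1/12})$.*
3. *Among models with $\|E\|_{op}\le\tau$, no randomized polynomial-time algorithm distinguishes those with $R^1_*\ge\frac12-\frac1d$ from those with $R_*^{1+c\tau^2}\le e^{-c\tau^{10}d}$.*

Theorems 3.1 and 4.1 locate the threshold up to a constant factor. Fix $\tau\le1/64$ and consider models with $\|E\|_{op}\le\tau$. If $\|E\|_F\le r/64$, a linear classifier has robust error at most $\sqrt{R^1_*}$. If $\|E\|_F$ may be as large as $C_\tau r$, no efficient algorithm can guarantee error noticeably below $\frac12$.

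The obstruction is purely computational. Polynomially many samples suffice to estimate both Gaussians in total variation, and hence to estimate the robust risks of all classifiers at once. Part 3 shows that the AdvSNR itself, which for equal covariances is the value of a convex program, becomes hard to approximate.

The main tool is the following embedding. Let $F_+$ and $F_-$ be 3-CNF formulas with $s\ge1$ clauses in total. Every clause has three literals, and repeated literals and clauses are allowed. There are $m\ge0$ *input* variables, which the two formulas may share. Every other variable occurs in only one formula, and every variable occurs somewhere. Define
$$L_y=\{\psi\in\{0,1\}^m:\ \psi\text{ extends to a satisfying assignment of }F_y\}.$$
Let $g$ be the least number of clauses of $F_+\wedge F_-$ that an assignment can violate. Then $g\ge1$ exactly when $L_+$ and $L_-$ are disjoint.

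**Theorem 4.2.** *Given $F_+,F_-$ and $\tau$, there are a model in dimension $d=\Theta(s\tau^{-10}\log(s/\tau))$, a Gaussian vector $G$ in $\mathbb R^d$, and a $d\times m$ matrix $A$ with at most three nonzero entries per row, such that:*

*(a) $\|E\|_{op}\le\tau$ and $\|E\|_F^2\le C\tau^6d$.*

*(b) If $g\ge1$, then $R_*^{1+c\tau^2}\le\frac1d\exp(-c\tau^{10}dg/s)$.*

*(c) For every classifier $f$, every label $y$ and every $\psi\in L_y$,*
$$\mathbb P\big(f(G+A\psi)\ne y\big)\le R^1_y(f)+\tfrac1d .$$

*The model, the matrix $A$, and the mean and nonsingular covariance of $G$ are rational. A randomized algorithm computes them in time $\mathrm{poly}(s/\tau)$, with failure probability at most $1/10$.*

In words, a robust classifier for these two Gaussians separates $L_+$ from $L_-$ with a single random query.

**Comparisons to Bubeck et al. (2018a,b), Degwekar et al. (2019) and Awasthi et al. (2019).** To our knowledge, no earlier hardness result for robust classification applies when each class is a single Gaussian. There are three differences from these works.

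1. *Distributions.* The statistical query bound of Bubeck et al. (2018b) uses a specially built family of non-Gaussian distributions. Bubeck et al. (2018a) and Degwekar et al. use pseudorandom objects and codes, and Awasthi et al. use finite point sets produced by a reduction.
2. *Assumptions.* Bubeck et al. (2018a) and Degwekar et al. need cryptographic or average-case hardness. The related result of Gourdeau et al. (2019) needs a hard PAC learning problem. Theorem 4.1 needs only $\mathsf{NP}\ne\mathsf{RP}$, and the learner knows the distribution exactly.
3. *Outputs.* The NP-hardness result of Awasthi et al. concerns learners that output a quadratic threshold function. Ours allows any circuit.

Some of the earlier examples are stronger in other respects. They allow a much larger ratio between the two budgets, and they have a small robust circuit that is merely hard to find. We claim neither property. Our covariance matrices also have condition number polynomial in $d$, and the well-conditioned case remains open.

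**Proof Sketch.** We outline the proof of Theorem 4.2. The full argument is in Section 6.2.

**Step 1: Linear inequalities.** We choose the means so that two samples from opposite classes can be confused only if the difference of their latent vectors nearly satisfies a prescribed system of linear inequalities. Latent coordinates of large variance act as free variables of this system, since shifting them is undetectable. The system contains the linear relaxation of $F_+\wedge F_-$.

**Step 2: Integrality.** To each literal, with relaxed value $\theta$, we attach many copies of Example 2.4. The system permits a fraction $\theta$ of the first move and a fraction $1-\theta$ of the second. This can reverse the correlation only if $\theta$ is near $0$ or $1$. Confusing two typical samples therefore yields a nearly satisfying assignment, which proves (b).

**Step 3: A hybrid query.** On the coordinates belonging to $F_+$, the query $G+A\psi$ is a shifted negative sample. On those belonging to $F_-$, it is a shifted positive sample. It can be generated without knowing any satisfying assignment. Yet a satisfying assignment of $F_y$ exhibits the whole query as a perturbed sample of class $y$, which proves (c).

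## 5 Comparing Adversarial and Standard Classifiers

Without an adversary, the optimal classifier for two Gaussians is always the sign of a quadratic polynomial. Theorem 4.2 shows that robust classifiers can be far more complex, however much time is spent finding them.

**Proposition 5.1.** *Fix $\tau$. For each statement below there is a sequence of models with $d\to\infty$, $\|E\|_{op}\le\tau$ and $R_*^{1+c\tau^2}\le1/d$ for which it holds.*

- *Every polynomial $p$ of degree at most $D$, where $D\ge1$, satisfies*
$$R^1(\operatorname{sgn}p)\ge\frac12-C_\tau D\sqrt{\frac{\log d}{d}}.$$
- *Assume that some two disjoint $\mathsf{NP}$ languages cannot be separated by polynomial-size circuits. Then every polynomial-size family of circuit classifiers has $R^1(f)>\frac12-\frac2d$ infinitely often.*

The assumption in the second statement holds if $\mathsf{NP}\cap\mathsf{coNP}\not\subseteq\mathsf{P/poly}$, and in particular if factoring has no polynomial-size circuits. The proof is in Appendix A.

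## 6 Proofs and further details

### 6.1 Proof of Theorem 3.1

The case $\kappa=0$ is Theorem 2.1, and the bound is trivial for $\kappa\ge1/16$. Otherwise put $k=1/(4\kappa)>4$ and $\Delta=\|E\|_F$. Let $Q_y=\mathcal N(y\mu,\Sigma)$, and let $\widetilde R$ denote the robust risk under $Q_+,Q_-$. We omit $\varepsilon$ from the notation.

Let $P,Q$ be univariate Gaussians with equal means and variance ratio $1+u$, where $k|u|\le\frac12$. Direct integration and the bound $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$ give
$$\log\mathbb E_Q\Big(\frac{dP}{dQ}\Big)^k=-\frac{k-1}2\log(1+u)-\frac12\log\big(1-(k-1)u\big)\le\frac{k^2u^2}2 .$$

After a linear change of coordinates, $P_y$ and $Q_y$ are product measures with variance ratios $1+u_j$, where the $u_j$ are the eigenvalues of $yE$. These satisfy $k|u_j|\le\frac14$. The reciprocal ratios are $1+u_j'$ with $|u_j'|\le2|u_j|$. Hence both likelihood ratios have $k$-th moment at most $e^{2k^2\Delta^2}$. By Hölder's inequality, every measurable set $S$ satisfies
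$$P_y(S)\le e^{2k\Delta^2}Q_y(S)^{1-1/k},\qquad Q_y(S)\le e^{2k\Delta^2}P_y(S)^{1-1/k}.$$

Apply these bounds to the robust error sets of a classifier $f$ and average over $y$. By concavity, the same two inequalities relate $R(f)$ and $\widetilde R(f)$. Since $f_0$ minimizes $\widetilde R$,
$$R(f_0)\le e^{2k\Delta^2}\widetilde R_*^{\,1-1/k}\le e^{4k\Delta^2}R_*^{1-2/k}.$$
Finally, $2/k=8\kappa$ and $4k\Delta^2=\Delta^2/\kappa\le\kappa r^2$. Since $R_*=\bar\Phi(r/2)\le e^{-r^2/8}$, we have $e^{\kappa r^2}\le R_*^{-8\kappa}$, which completes the proof. ∎

### 6.2 Proof of Theorem 4.2

Set
$$\delta=\frac{\tau^2}{300},\qquad\gamma=\delta\tau,\qquad N=\Big\lceil\frac{C_0\log(s/\tau)}{\gamma^2}\Big\rceil,\qquad M=\Big\lceil\frac{400N}{\delta^2}\Big\rceil,\qquad d=s(12M+1),$$
where $C_0$ is a large universal constant chosen below. Then
$$d\asymp s\tau^{-10}\log(s/\tau),\qquad sN\asymp\tau^4d,\qquad N\gamma^2\asymp\tau^{10}d/s.\tag{3}$$

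We need two lemmas. The first is a standard form of the existence of almost Euclidean subspaces of $\ell_1$ (Figiel et al., 1977; Gordon, 1985). Its proof is recalled in Appendix B.

**Lemma 6.1.** *In time polynomial in $M$, and with probability at least $0.9$, one can construct a rational $N\times M$ matrix $Z$ such that*
$$(1+\delta)B_2^N\subseteq Z[-1,1]^M\subseteq(1+3\delta)B_2^N .$$

Fix such a matrix. Put $Z^\dagger=Z^T(ZZ^T)^{-1}$ and $\Pi=I-Z^\dagger Z$, so that $ZZ^\dagger=I$ and $Z\Pi=0$.

The second lemma makes Example 2.4 quantitative. It is deterministic, so it applies to arbitrary nonlinear attacks.

**Lemma 6.2.** *Let $a,b,a',b'\in\mathbb R^N$ have squared norms at most $1+\gamma$, with $\langle a,b\rangle\ge\tau-\gamma$ and $\langle a',b'\rangle\le-\tau+\gamma$. Suppose that $\theta\in\mathbb R$ satisfies*
$$\alpha:=\frac{|a-a'|}{2\tau}\le(1+3\delta)(\theta+\delta),\qquad\beta:=\frac{|b-b'|}{2\tau}\le(1+3\delta)(1-\theta+\delta).$$
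*Then $\theta\notin[\frac14,\frac34]$.*

*Proof.* Let $\bar a=(a+a')/2$ and $\bar b=(b+b')/2$. The parallelogram law gives $|\bar a|^2\le1+\gamma-\tau^2\alpha^2$. Therefore
$$|\bar a|\le\tfrac12(1+|\bar a|^2)\le1+\delta-\tfrac12\tau^2\alpha^2,$$
and likewise $|\bar b|\le1+\delta-\frac12\tau^2\beta^2$. We also have
$$2\tau(1-\delta)\le\langle a,b\rangle-\langle a',b'\rangle=\langle a-a',\bar b\rangle+\langle\bar a,b-b'\rangle .$$
Applying the Cauchy–Schwarz inequality and dividing by $2\tau$ gives
$$1-\delta\le(1+\delta)(\alpha+\beta)-\tfrac12\tau^2\alpha\beta(\alpha+\beta).\tag{4}$$
In particular, $\alpha+\beta\ge1-2\delta$.

Suppose that $\theta\in[\frac14,\frac34]$. The hypotheses give $\alpha\le\theta+4\delta$ and $\beta\le1-\theta+4\delta$. Hence $\alpha+\beta\le1+8\delta$ and $\min(\alpha,\beta)\ge\frac14-6\delta\ge\frac15$. It follows that
$$\alpha\beta(\alpha+\beta)\ge\tfrac1{10}(\alpha+\beta)^2\ge\tfrac1{12}.$$
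Now (4) yields $1-\delta\le1+10\delta-\tau^2/24$, that is, $\tau^2\le264\delta$. This contradicts $\tau^2=300\delta$. ∎

**The model.** A *latent vector* $\zeta$ consists of:

- a number $t_i$ for each Boolean variable $i$;
- vectors $a_o,b_o\in\mathbb R^N$ and $p_o,q_o\in\mathbb R^M$ for each of the $3s$ occurrences $o$ of a literal in a clause.

We call $(a_o,b_o)$ a *pair*. We call the $t_i$ and the entries of all $p_o,q_o$ the *free coordinates*. There are at most $3s+6sM\le d$ of them.

Let $\nu_y$ be the following centered Gaussian law on latent vectors. The free coordinates are $\mathcal N(0,\lambda^2)$ with $\lambda=d^2$. Each couple $(a_{o,j},b_{o,j})$ has variances $1/N$ and covariance $y\tau/N$. All the free coordinates and couples are independent.

For an occurrence $o$ of variable $i$, put $\theta_o(\zeta)=t_i$ if the literal is positive and $\theta_o(\zeta)=1-t_i$ if it is negated. Also put
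$$u_o(\zeta)=\frac{Z^\dagger a_o}{2\tau}+\Pi p_o,\qquad v_o(\zeta)=\frac{Z^\dagger b_o}{2\tau}+\Pi q_o .$$
Each clause $K$ contributes the following $12M+1$ affine functions of $\zeta$:
$$1-\sum_{o\in K}\theta_o,\qquad\pm u_{o,j}-\theta_o,\qquad\pm v_{o,j}-(1-\theta_o)\qquad(o\in K,\ 1\le j\le M).\tag{5}$$
Together they form an affine map $\Lambda(\zeta)=H\zeta+h$ into $\mathbb R^d$, each of whose coordinates belongs to one clause. A sample of class $y$ is
$$x=y\mu+H\zeta+\xi,\qquad\mu=\mathbf 1+\tfrac12h,\tag{6}$$
where $\zeta\sim\nu_y$ and $\xi\sim\mathcal N(0,\sigma^2I_d)$ are independent and $\sigma=\delta/d$. Given $Z$, the parameters of this model are rational and computable in polynomial time.

**Regular clauses.** Call a clause *$y$-regular* for $(\zeta,\xi)$ if its three pairs satisfy
$$|a_o|^2\le1+\gamma,\qquad|b_o|^2\le1+\gamma,\qquad y\langle a_o,b_o\rangle\ge\tau-\gamma,$$
and $|\xi_j|\le\delta/4$ on all of its coordinates.

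Under class $y$, these events are independent across clauses. By Bernstein's inequality and the Gaussian tail bound, each fails with probability at most
$$9e^{-c_0N\gamma^2}+2de^{-d^2/32}\le10e^{-c_0N\gamma^2}=:\rho,$$
where $c_0\in(0,1]$ is universal. We have $20sd\le CC_0(s/\tau)^{11}$ and $e^{c_0N\gamma^2/2}\ge(s/\tau)^{c_0C_0/2}$. Since $s/\tau\ge2$, we can fix $C_0$ so that
$$s\rho\le\frac1{2d}\,e^{-c_0N\gamma^2/2}.\tag{7}$$

**Proof of (a).** The covariance of $\nu_y$ is $\Gamma+y\Gamma'$, where $\Gamma$ is diagonal, $-\tau\Gamma\preceq\Gamma'\preceq\tau\Gamma$, and $\Gamma'$ has rank $6sN$. Hence
$$\Sigma=H\Gamma H^T+\sigma^2I,\qquad\tfrac12(\Sigma_+-\Sigma_-)=H\Gamma'H^T.$$
It follows that $\|E\|_{op}\le\tau$ and that $E$ has rank at most $6sN$. By (3), $\|E\|_F^2\le6sN\tau^2\le C\tau^6d$.

**Proof of (b).** Let $S_y$ be the set of points $y\mu+H\zeta+\xi$ for which fewer than $g/2$ clauses fail to be $y$-regular for $(\zeta,\xi)$. A union bound over sets of $\lceil g/2\rceil$ clauses, followed by (7) and (3), gives
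$$P_y(S_y^c)\le(s\rho)^{\lceil g/2\rceil}\le\tfrac1d\exp(-c\tau^{10}dg/s).\tag{8}$$

We claim that $\|x-x'\|_\infty>2+\delta/2$ for all $x\in S_+$ and $x'\in S_-$. Suppose not. Choose representations $(\zeta,\xi)$ and $(\zeta',\xi')$ as in the definition of $S_\pm$, and put $\omega=\zeta-\zeta'$. By (6),
$$x-x'=2\cdot\mathbf 1+\Lambda(\omega)+\xi-\xi'.$$
Define a Boolean assignment by making variable $i$ true exactly when $t_i-t_i'>\frac12$.

Let $K$ be a clause that is $+$-regular for $(\zeta,\xi)$ and $-$-regular for $(\zeta',\xi')$. Every coordinate of $\Lambda(\omega)$ belonging to $K$ is at most $\delta$. The first function in (5) shows that some $o\in K$ has
$$\theta:=\theta_o(\omega)\ge\frac{1-\delta}3\ge\frac14.$$
The other functions in (5) give $\|u_o(\omega)\|_\infty\le\theta+\delta$ and $\|v_o(\omega)\|_\infty\le1-\theta+\delta$. Moreover,
$$Zu_o(\omega)=\frac{a_o-a_o'}{2\tau},\qquad Zv_o(\omega)=\frac{b_o-b_o'}{2\tau}.$$
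By regularity and the right-hand inclusion of Lemma 6.1, the hypotheses of Lemma 6.2 hold. Hence $\theta>\frac34$, so the assignment makes the literal $o$ true and satisfies $K$.

Fewer than $g$ clauses fail one of the two regularity conditions. The assignment therefore violates fewer than $g$ clauses. This contradicts the definition of $g$ and proves the claim.

Now let $f(x)=1$ exactly when the $\ell_\infty$ distance from $x$ to $S_+$ is at most $1+\delta/8$. By the claim, $f$ equals $y$ at every point within distance $1+\delta/8$ of a point of $S_y$. Together with (8), this proves (b).

**Proof of (c).** Draw a latent vector $\tilde\zeta$ as above, except that for each $y$, the pairs in clauses of $F_y$ have the law that they have under $\nu_{-y}$. Draw $\xi$ independently.

For $\psi\in\{0,1\}^m$, let $\hat\psi$ be the latent vector with $t_i=\psi_i$ on the input variables and zeros elsewhere. Let $J$ be the diagonal matrix whose entries equal $y$ on the coordinates belonging to $F_y$. Define $G$ and $A$ by
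$$G+A\psi=H\tilde\zeta+\xi-\tfrac12J\Lambda(\hat\psi).\tag{9}$$
Each function in (5) involves at most three Boolean variables, so each row of $A$ has at most three nonzero entries. The covariance of $G$ is at least $\sigma^2I$. All these parameters are rational and computable in polynomial time.

Fix $y$ and $\psi\in L_y$, and choose a satisfying assignment $w$ of $F_y$ that extends $\psi$. For $|b|\le1+\delta$, let $U(b)$ be the point of least Euclidean norm in $\{u\in[-1,1]^M:Zu=b\}$. This set is nonempty by Lemma 6.1. For other $b$, put $U(b)=0$.

Define a latent vector $\omega$, depending on the pairs $(\tilde a_o,\tilde b_o)$ of $\tilde\zeta$, as follows. Set $t_i=w_i$ on the inputs and on the variables of $F_y$. For an occurrence $o$ in $F_y$, set
$$(a_o,b_o,p_o,q_o)=\begin{cases}\big(2\tau\tilde b_o,\ 0,\ U(\tilde b_o),\ 0\big)&\text{if the literal is true under }w,\\[2pt]\big(0,\ 2\tau\tilde a_o,\ 0,\ U(\tilde a_o)\big)&\text{if it is false.}\end{cases}$$
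All other entries of $\omega$ are zero. Finally, let
$$\zeta=\tilde\zeta+y\big(\omega-\tfrac12\hat\psi\big),\qquad x=y\mu+H\zeta+\xi .$$

*The law of $x$ is close to $P_y$.* The pairs in $F_{-y}$ are unchanged and already have correlation $y\tau$. A pair in $F_y$ has correlation $-y\tau$ in $\tilde\zeta$, and becomes $(\tilde a_o+2y\tau\tilde b_o,\ \tilde b_o)$ or $(\tilde a_o,\ \tilde b_o+2y\tau\tilde a_o)$. As in Example 2.4, this preserves the variances and changes the correlation to $y\tau$. So the pairs of $\zeta$ have exactly their law under $\nu_y$.

Given the pairs, the free coordinates of $\zeta$ are independent Gaussians with variance $\lambda^2$ and means in $[-1,1]$. The total variation distance between the law of $\zeta$ and $\nu_y$ is therefore at most $\sqrt d/(2\lambda)\le1/(2d)$. Since $\xi$ is independent of $\zeta$, the same bound holds between the law of $x$ and $P_y$.

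*The query is a perturbation of $x$.* From (6) and (9),
$$y\big(x-G-A\psi\big)=\mathbf 1+\Lambda(\omega)-\tfrac12(I-yJ)\Lambda(\hat\psi).\tag{10}$$
On the coordinates of $F_{-y}$ we have $yJ=-I$ and $\Lambda(\omega)=\Lambda(\hat\psi)$, so the right side equals $\mathbf 1$. On the coordinates of $F_y$ it equals $\mathbf 1+\Lambda(\omega)$.

By (7), with probability at least $1-1/(2d)$, all the vectors $\tilde a_o,\tilde b_o$ in $F_y$ have norm at most $1+\delta$. On this event, a true literal has
$$\theta_o(\omega)=1,\qquad u_o(\omega)=Z^\dagger ZU(\tilde b_o)+\Pi U(\tilde b_o)=U(\tilde b_o)\in[-1,1]^M,\qquad v_o(\omega)=0 .$$
Similarly, a false literal has $\theta_o(\omega)=0$, $u_o(\omega)=0$ and $v_o(\omega)\in[-1,1]^M$. Every clause of $F_y$ has one, two or three true literals. Hence all its functions (5) take values in $[-2,0]$ at $\omega$, and (10) gives
$$\|x-(G+A\psi)\|_\infty\le1.$$

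On this event, $f(G+A\psi)\ne y$ implies that $x$ lies in the robust error set of $f$ for class $y$. Adding the two error terms of size $1/(2d)$ proves (c). ∎

### 6.3 Proof of Theorem 4.1

We use two results from complexity theory.

**Theorem 6.3** (PCP theorem; Arora and Safra, 1998; Arora et al., 1998). *There are a constant $c_1>0$ and a polynomial-time map from Boolean formulas $\varphi$ to 3-CNF formulas $\varphi'$ with the following property. If $\varphi$ is satisfiable, so is $\varphi'$. Otherwise every assignment violates at least a fraction $c_1$ of the clauses of $\varphi'$.*

**Theorem 6.4** (Valiant and Vazirani, 1986). *If a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable formula with probability at least $2/3$, then $\mathsf{NP}=\mathsf{RP}$.*

**Part 1.** Suppose that such an algorithm exists. We use it to solve the following selection problem: given formulas $\varphi_0,\varphi_1$ of which exactly one is satisfiable, find the index $\psi^*$ of that one. This suffices by Theorem 6.4, because selecting between the two restrictions of a uniquely satisfiable formula at a variable reveals the value of that variable. This use of a selector goes back to Selman (1979).

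By Theorem 6.3, we may assume that $\varphi_0,\varphi_1$ are 3-CNF formulas and that every assignment violates a fraction at least $c_1$ of the clauses of the unsatisfiable one. By repeating clauses, we may assume that each has $n$ clauses, with $n$ large.

Take a single input variable $\psi$. For each $j\in\{0,1\}$ and each clause $l_1\vee l_2\vee l_3$ of $\varphi_j$, introduce a fresh variable $z$ and put in $F_+$ the two clauses
$$l_1\vee l_2\vee z,\qquad\neg z\vee l_3\vee[\psi\ne j].$$
Define $F_-$ in the same way, with the literal $[\psi=j]$ in place of $[\psi\ne j]$, using new copies of all variables other than $\psi$.

Then $L_+=\{\psi^*\}$ and $L_-=\{1-\psi^*\}$. For either value of $\psi$, one of the two copies of the unsatisfiable formula is enforced. Hence $s=8n$ and $g\ge c_1n$.

Apply Theorem 4.2. Part (b) gives
$$\bar\Phi(r/2)=R^1_*\le R_*^{1+c\tau^2}\le e^{-c\tau^{10}d}.$$
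Since $\tau^{10}d$ is large by (3), this implies $r^2\ge c\tau^{10}d$. Part (a) then gives $\|E\|_F\le C\tau^{-2}r$, so the model satisfies (2).

Let $\hat f$ be the output of the algorithm on this model, and draw $G$ independently. By part (c),
$$\mathbb E\,\hat f(G+A\psi^*)-\mathbb E\,\hat f\big(G+A(1-\psi^*)\big)\ge2-4\,\mathbb E R^1(\hat f)-\frac4d\ge\frac4d .$$
With $O(d^2)$ independent runs we can estimate $\mathbb E\hat f(G)$ and $\mathbb E\hat f(G+A)$ to within $1/d$, with probability at least $0.9$. The larger estimate identifies $\psi^*$. Finite precision causes no difficulty: $G$ has rational parameters and nonsingular covariance, so the polynomially many digits read by $\hat f$ can be sampled in polynomial time to within total variation $2^{-d}$.

Including the failure probability of the construction, the selection succeeds with probability at least $0.8$. Repetition amplifies this, and Theorem 6.4 gives $\mathsf{NP}=\mathsf{RP}$.

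**Part 2.** Run the same reduction with $\tau=1/s$. For large $s$ we have $d\le Cs^{11}\log s\le s^{12}$. Hence
$$\|E\|_{op}\le d^{-1/12},\qquad R^1_*\le e^{-cs\log s}\le\exp(-d^{1/12}).$$

**Part 3.** Take $m=0$, let $F_+$ be the formula $\varphi'$ of Theorem 6.3, and let $F_-$ have no clauses. If $\varphi$ is unsatisfiable, then $g\ge c_1s$ and part (b) applies. If $\varphi$ is satisfiable, part (c) applies to both labels with the same query $G$. Adding the two inequalities gives $1\le2R^1(f)+2/d$ for every $f$.

A distinguishing algorithm would therefore place $\mathsf{NP}$ in $\mathsf{BPP}$, which implies $\mathsf{NP}=\mathsf{RP}$. ∎

## A Proof of Proposition 5.1

**Polynomials.** Let $L_+$ and $L_-$ be the strings of even and odd parity in $\{0,1\}^m$. With one auxiliary variable for each partial parity, both sets are defined by 3-CNF formulas with $\Theta(m)$ clauses. Theorem 4.2 gives a model with $d=\Theta_\tau(m\log m)$ and the required bounds on $E$ and the optimal risk.

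Aspnes et al. (1994) proved that the sign of a real polynomial of degree at most $D<m$ disagrees with parity on at least
$$\sum_{i\le\lfloor(m-D-1)/2\rfloor}\binom mi$$
points of $\{0,1\}^m$. For $D\ge1$, this is a fraction at least $\frac12-CD/\sqrt m$. The latter bound is trivial for $D\ge m$.

For each value of $G$, the function $\psi\mapsto p(G+A\psi)$ is a polynomial of degree at most $D$. Averaging Theorem 4.2(c) over a uniformly random $\psi$ therefore gives
$$R^1(\operatorname{sgn}p)+\frac1d\ge\frac12-\frac{CD}{\sqrt m}.$$
Since $m=\Theta_\tau(d/\log d)$, this is the first statement.

**Circuits.** By the Cook–Levin theorem, the strings of length $m$ in the two languages form disjoint sets $L_\pm$ defined by 3-CNF formulas of size $\mathrm{poly}(m)$. Apply Theorem 4.2, and suppose that a circuit classifier $f$ has $R^1(f)\le\frac12-\frac2d$. By part (c), there is a number $T$ such that
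$$y\big(\mathbb Ef(G+A\psi)-T\big)\ge\frac2d\qquad\text{for all }y\text{ and all }\psi\in L_y .$$

We now fix the randomness, as in Adleman (1978). By Hoeffding's inequality and a union bound, there are $k=O(md^2)$ fixed vectors $G_1,\dots,G_k$ such that $\frac1k\sum_jf(G_j+A\psi)$ is within $1/d$ of $\mathbb Ef(G+A\psi)$ for all $2^m$ inputs $\psi$.

Each digit of $G_j+A\psi$ depends on at most three bits of $\psi$. Comparing the average with $T$ therefore gives a circuit that separates $L_+$ from $L_-$, of size polynomial in $m$ and the size of $f$. If polynomial-size classifiers $f$ existed for all large $m$, this would contradict the assumption. ∎

## B Proof of Lemma 6.1

Let $g_1,\dots,g_M$ be independent standard Gaussian vectors in $\mathbb R^N$, and put
$$W=\sup_{|v|=1}\Big|\frac1M\sum_{j=1}^M|\langle g_j,v\rangle|-\sqrt{2/\pi}\Big| .$$
Symmetrization and the contraction inequality give $\mathbb EW\le4\sqrt{N/M}$. As a function of $(g_1,\dots,g_M)$, the quantity $W$ is $M^{-1/2}$-Lipschitz. By Gaussian concentration, with probability at least $1-e^{-N}$,
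$$W\le6\sqrt{N/M}\le0.3\,\delta.$$

On this event, the matrix $Z_0$ with columns $(1+2\delta)\sqrt{\pi/2}\,g_j/M$ satisfies
$$\big|\,\|Z_0^Tv\|_1-(1+2\delta)\big|\le\delta/2\qquad\text{for all }|v|=1.$$
Let $Z$ be a rational matrix whose entries are within $\delta/(2MN)$ of those of $Z_0$. It can be sampled in polynomial time with negligible failure probability. Then
$$(1+\delta)|v|\le\|Z^Tv\|_1\le(1+3\delta)|v|\qquad\text{for all }v.$$
Since $v\mapsto\|Z^Tv\|_1$ is the support function of $Z[-1,1]^M$, the two inclusions follow. ∎
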